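# The Critical Bandwidth for the $L^2$ Variance of the Kernel Gain Approximation under Gaussian Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel-based algorithm builds the gain function of the feedback particle filter from $N$ independent samples of a density $\rho$ and a bandwidth $\epsilon$. Its variance in $L^2(\rho)$ is analyzed here for densities with Gaussian-type tails and for a class of observation functions containing all non-constant polynomials, with the fixed-point equation solved exactly. The variance is governed by the length $M$ of the longest edge of the minimum spanning tree of the particles. It is $N^{-1/2}e^{(1+o(1))M^2/4\epsilon}$ once $M^2/\epsilon$ is at least of order $\log N$. For small $\epsilon$, its expectation is infinite for every $N\ge2$. For Gaussian mixtures in dimension $d\ge2$ whose common covariance has largest eigenvalue $\sigma^2$, there is a sharp transition from divergence to convergence at $\sqrt\epsilon=(d-1)\sigma\log\log N/(2\log N)$. The exponential factor is absent at the particles themselves.

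## I. Introduction

The setting of this paper is the filtering model

$$\text{Signal:}\quad dX_t=a(X_t)\,dt+dB_t,\qquad\qquad \text{Observation:}\quad dZ_t=h(X_t)\,dt+dW_t,$$

with $X_t\in\mathbb R^d$, $Z_t\in\mathbb R$ and independent Wiener processes $B,W$. The feedback particle filter [1] steers each particle by the product of an innovation and a gain $\mathsf K$. If $\rho$ is the current particle density and $\hat h=\int h\rho$, then

$$\text{Gain:}\quad \mathsf K=\nabla\phi,\qquad -\nabla\cdot(\rho\nabla\phi)=(h-\hat h)\rho .$$

The kernel-based algorithm of Taghvaei and Mehta [2] replaces this equation by a fixed-point problem for a diffusion map [3]. It returns a function $\mathsf K_\epsilon^{(N)}$ on $\mathbb R^d$, whose infinite-particle counterpart is denoted $\mathsf K_\epsilon$. Taghvaei, Mehta and Meyn [4] showed that the constant gain is recovered as $\epsilon\to\infty$. They also stated, with a sketch of proof, the variance estimate

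$$\mathsf E\|\mathsf K_\epsilon^{(N)}-\mathsf K_\epsilon\|_{L^2(\rho)}\le CN^{-1/2}\epsilon^{-1-d/4}+\text{higher-order terms}.\tag{1}$$

In their later paper [5], the bias of the potential is bounded rigorously, as is the sampling error of the diffusion map applied to a fixed bounded function. Convergence of the empirical fixed point is obtained there for fixed $\epsilon$ and compactly supported densities. Pathiraja and Stannat [6] list the unbounded case as open. For graph Laplacians on compact manifolds, near-minimax polynomial rates are known for eigenfunctions and their gradients [7]. On unbounded domains, pointwise errors grow where the density is small [8], and outlying points can disconnect the graph [9]–[11].

The question asked here is what the function $\mathsf K_\epsilon^{(N)}$ does *between* the particles when $\epsilon$ is small. The norm in (1) sees these values, while the error tabulated in [4] is computed only at the particles. Under the assumptions of Sec. II, the contributions are as follows.

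1. The left side of (1) is infinite for all small $\epsilon$ and all $N\ge2$.
2. In probability, the variance has an upper bound containing the factor $e^{M^2/4\epsilon}$. A lower bound with the same exponent holds whenever this factor is at least a power of $N$.
3. For $d\ge2$, there is a sharp critical bandwidth of order $(\log\log N/\log N)^2$, with an explicit constant. In every dimension, the variance vanishes for each small fixed $\epsilon$ and diverges for each polynomial bandwidth $\epsilon=N^{-\alpha}$.
4. At the particles there is no exponential factor. As $\epsilon\downarrow0$, the gain there converges to an explicit formula on the minimum spanning tree.

The results concern independent samples and the exact solution of the fixed-point equation. The filter dynamics are not analyzed.

Sec. II gives the assumptions and Sec. III the algorithm. The error estimates appear in Sec. IV and the linear Gaussian case in Sec. V. All proofs are in the Appendix.

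**Notation.** Throughout, $L=\log N$, $\|\cdot\|_2$ is the norm of $L^2(\rho)$, and $B_R$ is the ball of radius $R$ about the origin. For $v\in\mathbb R^N$, $\operatorname{osc}v=\max v-\min v$. A function is identified with its vector of values at the particles when convenient; thus $h_i=h(X^i)$. Positive constants $c,C$ may change from line to line and, unless stated, do not depend on $N$ or $\epsilon$. "W.h.p." means with probability tending to one as $N\to\infty$.

## II. Preliminaries

### A. Problem Statement

Let $X^1,\dots,X^N$ be independent with density $\rho$. The problem is to determine the size of
$$\mathcal V=\|\mathsf K_\epsilon^{(N)}-\mathsf K_\epsilon\|_2 ,$$
which, following [4], is called the variance. Two assumptions are in force throughout.

- **A1:** $\rho=e^{-V}$, where $V\in C^2$ has bounded Hessian and $x\cdot\nabla V(x)\ge c|x|^2-C$.
- **A2:** $h$ is continuous and grows at most polynomially.

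The lower bounds use a third, which every non-constant polynomial satisfies.

- **A3:** $|h(t\theta)|\to\infty$ as $t\to\infty$ for almost every unit vector $\theta$ (for both, if $d=1$).

Under A1, $V\asymp|x|^2$ for large $|x|$, and both $|\nabla V|$ and the radial derivative of $V$ are of order $|x|$. In particular,
$$V(sx)\le V(x)+C,\qquad 0\le s\le1.\tag{2}$$

### B. The Longest Edge

Let $M$ be the length of the longest edge of the Euclidean minimum spanning tree of the particles. Equivalently, $M$ is the least distance at which the particles form a connected graph. Define
$$\gamma_N=\min\{|\nabla V(x)|:V(x)=L\}\asymp\sqrt L,\qquad \ell_N=\frac{(d-1)\log L}{\gamma_N},\qquad \epsilon_N^*=\frac{\ell_N^2}{2L}.$$

**Proposition 1.** *W.h.p., $L^{-1/2}(\log L)^{-2}\le M\le CL^{-1/2}\log L$. If $d\ge2$, then $M/\ell_N\to1$ in probability.*

Finer results are known for the standard Gaussian [9], [12] and for certain planar densities [10].

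**Example 1.** Let $\rho$ be the convolution of $\mathcal N(0,\Sigma)$ with a compactly supported probability measure, and let $\sigma^2$ be the largest eigenvalue of $\Sigma$. This includes the bimodal density of [4]. Then A1 holds and $\nabla V=\Sigma^{-1}x+O(1)$. Hence $\gamma_N\sim\sqrt{2L}/\sigma$ and, for $d\ge2$,
$$\epsilon_N^*\sim\Big(\frac{(d-1)\,\sigma\log\log N}{2\log N}\Big)^2 .$$

## III. Kernel-based Approximation

**Empirical gain:** Put $g(x,y)=e^{-|x-y|^2/4\epsilon}$, $g_{ij}=g(X^i,X^j)$, and
$$s_i=\sum_jg_{ij},\qquad k_{ij}=\frac{g_{ij}}{\sqrt{s_is_j}},\qquad n_i=\sum_jk_{ij},\qquad \mathbf T_{ij}=\frac{k_{ij}}{n_i}.$$
The Markov matrix $\mathbf T$ is reversible for $\pi_i=n_i/\sum_jn_j$. Its spectral gap is denoted $\lambda$. Let $\Phi$, unique up to a constant, solve
$$\Phi=\mathbf T\Phi+\epsilon\,(h-\pi(h)).\tag{3}$$
The centering is that of [5], and the recentered iteration in Algorithm 1 of [4] converges to a solution of (3). A vector $v$ is extended to $\mathbb R^d$ by
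$$T^{(N)}_\epsilon v(x)=\sum_jp_j(x)v_j,\qquad p_j(x)=\frac{g(x,X^j)s_j^{-1/2}}{\sum_lg(x,X^l)s_l^{-1/2}}.$$
The gain, formula (G2) of [4], is $\mathsf K^{(N)}_\epsilon=\nabla T^{(N)}_\epsilon(\Phi+\epsilon h)$. With $m(x)=\sum_jp_j(x)X^j$ and any constant $b$,
$$\nabla T^{(N)}_\epsilon v(x)=\frac1{2\epsilon}\sum_jp_j(x)(v_j-b)(X^j-m(x)).\tag{4}$$

**Population gain:** Put $\bar g=(4\pi\epsilon)^{-d/2}g$, $q(x)=\int\bar g(x,y)\rho(y)\,dy$, and
$$Gf(x)=\int\bar g(x,y)f(y)\frac{\rho(y)}{\sqrt{q(y)}}\,dy,\qquad T_\epsilon f=\frac{Gf}{G1}.$$
The kernel $T_\epsilon$ is reversible for the density $\pi_\epsilon\propto\rho\,q^{-1/2}G1$. Define
$$\phi_\epsilon=T_\epsilon\phi_\epsilon+\epsilon(h-\pi_\epsilon(h)),\qquad \mathsf K_\epsilon=\nabla T_\epsilon(\phi_\epsilon+\epsilon h).\tag{5}$$

**Proposition 2.** *Let $w(x)=\exp\sqrt{1+|x|^2}$. There is $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, equation (5) has a solution $\phi_\epsilon=O(w)$, unique up to a constant. For a suitable constant, $|\phi_\epsilon|+|\mathsf K_\epsilon|\le\epsilon^{-C}w$.*

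**Small-bandwidth limit:** The next result is the counterpart of the limit $\epsilon\to\infty$ in [4]. It reflects the familiar principle that current in a strongly disordered network follows the minimum spanning tree; cf. [13].

**Proposition 3.** *Fix $N\ge2$ particles with distinct positive pairwise distances. For a tree edge $i\sim j$, let $S_{ij}$ be the component containing $j$ when this edge is deleted. Put $F_{ij}=\sum_{l\in S_{ij}}(h_l-\frac1N\sum_mh_m)$. Then*
$$\lim_{\epsilon\downarrow0}\mathsf K^{(N)}_\epsilon(X^i)=\frac12\sum_{j\sim i}F_{ij}\,(X^j-X^i).$$
*If $F_{ij}\neq0$ on the longest edge, then $\lim_{\epsilon\downarrow0}\epsilon\log\|\mathsf K^{(N)}_\epsilon\|_2=M^2/4$.*

## IV. Error Analysis

The first result shows that the variance cannot be estimated in expectation.

**Theorem 1.** *Assume A1–A3. Let $\sigma>0$ be such that $V(x)\le(1+o(1))|x|^2/2\sigma^2$ as $x\to\infty$ in some nonempty open cone. Then $\mathsf E\|\mathsf K^{(N)}_\epsilon\|_2=\infty$ for all $N\ge2$ and all $\epsilon<\sigma^2/3$.*

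Such a $\sigma$ always exists under A1, so (1) fails for every density in this class. The main theorem gives the estimates that hold in probability.

**Theorem 2.** *Assume A1–A2. There are $\epsilon_0,C>0$ such that the following hold for every deterministic sequence $\epsilon=\epsilon_N\in(0,\epsilon_0]$, with*
$$Q=\epsilon^{-C}\exp\big(C\sqrt L+C\epsilon L\big).\tag{6}$$

1. *(Upper bound) W.h.p.,*
$$\mathcal V\le QN^{-1/2}e^{M^2/4\epsilon},\qquad \lambda\ge Q^{-1}e^{-M^2/4\epsilon}.$$
2. *(At the particles) W.h.p.,*
$$\Big(\frac1N\sum_i|\mathsf K^{(N)}_\epsilon(X^i)-\mathsf K_\epsilon(X^i)|^2\Big)^{1/2}\le QN^{-1/2}.$$
*The interpolant $\tilde{\mathsf K}(x)=\sum_jp_j(x)\mathsf K^{(N)}_\epsilon(X^j)$ satisfies $\|\tilde{\mathsf K}-T_\epsilon\mathsf K_\epsilon\|_2\le QN^{-1/2}$ w.h.p.*
3. *(Lower bound) Assume also A3, and fix $\delta\in(0,1)$. W.h.p., simultaneously for all $\epsilon$ with $M^2/4\epsilon\ge\delta L$,*
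$$\mathcal V\ge N^{-1/2}e^{(1-\delta)M^2/4\epsilon},\qquad \lambda\le e^{-(1-\delta)M^2/4\epsilon}.$$

### A. The Critical Bandwidth

**Corollary 1.** *Assume A1–A3 and $d\ge2$. Let $\epsilon_N\to0$ and $\epsilon_N^*/\epsilon_N\to\kappa\in[0,\infty]$. With $o(1)$ understood in probability,*
$$\begin{aligned}\mathcal V&\le N^{-1/2+o(1)}&&\text{if }\kappa=0,\\ \mathcal V&=N^{(\kappa-1)/2+o(1)}&&\text{if }0<\kappa<\infty,\\ \log\mathcal V&=(1+o(1))\,\ell_N^2/4\epsilon_N&&\text{if }\kappa=\infty.\end{aligned}$$
*In particular, $\mathcal V\to0$ if $\kappa<1$ and $\mathcal V\to\infty$ if $\kappa>1$.*

Two consequences of Theorem 2 and Proposition 1 hold in every dimension. For fixed $\epsilon\le\epsilon_0$, $\mathcal V\le N^{-1/2+C\epsilon+o(1)}$, so the gain converges on all of $\mathbb R^d$ when $\epsilon$ is small. For $\epsilon=N^{-\alpha}$ with any $\alpha>0$, A3 gives $\mathcal V\ge\exp(N^{\alpha-o(1)})$.

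### B. Difference between the Two Error Measures

The sketch of (1) in [4] rests on a bound for $(I-T_\epsilon^{(N)})^{-1}$. Part 3 shows that $1/\lambda$ is exponentially large. The cause is that an isolated particle must discharge its source $h_i-\pi(h)$ through a conductance of about $e^{-M^2/4\epsilon}$, so its potential is of size $e^{M^2/4\epsilon}$.

At a particle, (4) multiplies this potential by the same small conductance. Midway along the edge, the weights $p_j$ are of order one and the cancellation is lost. For $\epsilon\ge N^{-1/d}$ the effect is confined to the tails; see (19). It is removed by interpolating the gain values, as in part 2. The exponent $C$ in (6) has not been optimized.

## V. The Linear Gaussian Case

Let $\rho=\mathcal N(0,\sigma^2I)$ and $h(x)=H\cdot x$ with $H\ne0$. The bias is $\mathsf K_\epsilon-\mathsf K=-(\epsilon+O(\epsilon^2))H$; cf. [4, Prop. 2]. Balancing it against (1) would give an error of order $N^{-2/(d+8)}$. The actual optimum over vanishing bandwidths is logarithmic.

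The transition can also be resolved, using two known limit laws of the form
$$\mathsf P\big(\sqrt{2L}\,M/\sigma-b_N\le x\big)\to\Psi_d(x).\tag{7}$$
For $d\ge2$, Penrose [9] proved (7) with $\Psi_d(x)=\exp(-e^{-x})$ and explicit constants $b_N\sim(d-1)\log L$. He proved the same with $M$ replaced by the largest nearest-neighbor distance. For $d=1$, (7) holds for $x>0$ with $b_N=0$ and $\Psi_1(x)=\prod_{k\ge1}(1-e^{-kx})^2$ [12].

**Proposition 4.** *In the linear Gaussian case:*

1. *Let $d\ge2$ and $\delta>0$. For every deterministic $\epsilon_N\to0$, w.h.p. $\|\mathsf K^{(N)}_\epsilon-\mathsf K\|_2\ge(1-\delta)\epsilon_N^*|H|$. For $\epsilon_N=(1+\delta)\epsilon_N^*$, this error is $(1+\delta+o(1))\epsilon_N^*|H|$ in probability.*
2. *Let $\sqrt{\epsilon_N}=\sigma(b_N+x)/2L$, with $x>0$ if $d=1$. Then $\mathsf P(\mathcal V\le1)\to\Psi_d(x)$.*

Here $T_\epsilon\mathsf K_\epsilon=\mathsf K_\epsilon$. So, in contrast, $\tilde{\mathsf K}$ converges to $\mathsf K$ at a polynomial rate when $\epsilon=N^{-\alpha}$ and $\alpha$ is small.

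## Appendix

### A. The algorithm as an electrical network

Regard $k_{ij}$ as conductances, as in [14]. Put
$$(\mathcal Lv)_i=\sum_jk_{ij}(v_i-v_j),\qquad \mathcal E(v)=v\cdot\mathcal Lv=\sum_{i<j}k_{ij}(v_i-v_j)^2.$$
Equation (3) reads $(\mathcal L\Phi)_i=\epsilon n_i(h_i-\pi(h))$, and $\lambda$ is the minimum of $\mathcal E(v)/\sum_in_i(v_i-\pi(v))^2$ over non-constant $v$.

**Lemma 1.** *For every configuration and every $\epsilon>0$, with constants depending only on $d$:*

(a) $1/s_i\le n_i\le C$ *and* $\sum_in_i\ge cN$. *Hence* $\pi_i\le C/N$.

(b) $\sum_jk_{ij}|v_i-v_j|\le2\max_t\sum_{l:v_l>t}(\mathcal Lv)_l$ *for all $v$ and $i$.*

(c) $\sum_jk_{ij}|\Phi_i-\Phi_j|\le C\epsilon N\operatorname{osc}h$, *and* $\operatorname{osc}\Phi\le C\epsilon N^3e^{M^2/4\epsilon}\operatorname{osc}h$.

(d) $\epsilon\,|\sum_{i\in S}n_i(h_i-\pi(h))|\le\mathcal E(1_S)\operatorname{osc}\Phi$ *for every set $S$ of particles.*

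*Proof.* (a) First, $n_i\ge k_{ii}=1/s_i$. Tile $\mathbb R^d$ by cubes $J$ of side $\sqrt\epsilon$, and let $N_J$ count the particles in $J$. If $X^j\in J$, then $s_j\ge cN_J$. By Cauchy–Schwarz,
$$n_i^2\le\sum_jg_{ij}/s_j\le C\sum_J\sup_{y\in J}g(X^i,y)\le C.$$
Let $s_J=\sup_{x\in J}\sum_jg(x,X^j)$. Then $\sum_Js_J\le CN$, so $\sum_in_i\ge c\sum_JN_J^2/s_J\ge cN$.

(b) The sum on the right equals $\sum_{v_l>t\ge v_m}k_{lm}(v_l-v_m)$, whose terms are nonnegative. Take $t=v_i$, and then $t$ just below $v_i$.

(c) The first bound follows from (a) and (b). For the second, sum along a tree path, on which $k_{ij}\ge e^{-M^2/4\epsilon}/N$.

(d) Sum the equation for $\mathcal L\Phi$ over $S$. ∎

**Lemma 2.** *Suppose the particles lie in $B_R$ and $\operatorname{osc}\Phi\ge4\epsilon\operatorname{osc}h$. Then $|\mathsf K_\epsilon^{(N)}|\ge\operatorname{osc}\Phi/8R$ on a ball of radius $\epsilon^2/16R^3$ centered on one of the segments $[0,X^i]$.*

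*Proof.* Let $r=\Phi+\epsilon h$ and $f=T_\epsilon^{(N)}r$. By (3), $f(X^i)=\Phi_i-\epsilon(h_i-\pi(h))+\epsilon(\mathbf Th)_i$. These values have oscillation at least $\operatorname{osc}\Phi/2$. Hence $|\nabla f|\ge\operatorname{osc}\Phi/4R$ at some point of some segment $[0,X^i]$. Differentiating (4) gives
$$\nabla^2f=(2\epsilon)^{-2}\sum_jp_j\,(r_j-f)(X^j-m)(X^j-m)^{\mathsf T}.$$
Its norm is at most $R^2\epsilon^{-2}\operatorname{osc}r\le2R^2\epsilon^{-2}\operatorname{osc}\Phi$, which gives the claim. ∎

### B. Proofs of Proposition 3 and Theorem 1

**Proposition 3:** Put $I_{ij}=k_{ij}(\Phi_j-\Phi_i)/\epsilon$. These currents are bounded uniformly in $\epsilon$ by Lemma 1(c). As $\epsilon\downarrow0$, $s_i\to1$, $n_i\to1$ and $\mathbf T$ tends to the identity.

If $ij$ is not a tree edge, every edge $e$ of the tree path from $i$ to $j$ is strictly shorter than $ij$. Hence $|I_{ij}|\le\sum_e(k_{ij}/k_e)|I_e|\to0$. For a tree edge, summing the equation for $\mathcal L\Phi$ over $S_{ij}$ now gives $I_{ij}\to F_{ij}$. The first claim follows from (4), written as
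$$\mathsf K^{(N)}_\epsilon(X^i)=\tfrac12\sum_j\big[I_{ij}/n_i+\mathbf T_{ij}(h_j-h_i)\big](X^j-m(X^i)).$$

On the longest edge, $|\Phi_i-\Phi_j|\ge\epsilon|I_{ij}|e^{M^2/4\epsilon}$. So Lemma 2 gives the lower bound in the second claim. Lemma 1(c) and (4) give the upper bound. ∎

**Theorem 1:** Here constants may depend on $N$ and $\epsilon$. Let $X^1,\dots,X^{N-1}\in B_1$ and $X^N=t\theta$, with $\theta$ in the cone and as in A3. By Lemma 1(a), $1-\pi_N\ge c$, so $|h_N-\pi(h)|\ge1$ for large $t$. Lemma 1(d) with $S=\{N\}$ gives $\operatorname{osc}\Phi\ge ce^{(t-1)^2/4\epsilon}$. By Lemma 2 and (2),
$$\|\mathsf K_\epsilon^{(N)}\|_2\;\rho(t\theta)\ge t^{-C}\exp\Big(\frac{(t-1)^2}{4\epsilon}-\frac32V(t\theta)\Big)$$
for large $t$. If $\epsilon<\sigma^2/3$, the integral over $t$ diverges. ∎

### C. Proof of Proposition 2

Foster–Lyapunov functions were used for $T_\epsilon$ in [5], and log-concavity of its kernel in [6]. Both ideas are used here.

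**Density bounds:** Write $V(x+z)=V(x)+\nabla V(x)\cdot z+O(|z|^2)$. For small $\epsilon$, Jensen's inequality and a Gaussian integral give
$$c\rho\le q\le Ce^{C\epsilon|x|^2}\rho.\tag{8}$$

Let $U$ be any function with bounded Hessian, and let $Y$ have density proportional to $g(x,y)e^{-U(y)}$. For small $\epsilon$ this law is $(4\epsilon)^{-1}$-strongly log-concave. So, for $1$-Lipschitz $f$, $\operatorname{Var}f(Y)\le4\epsilon$ and $\mathsf Ee^{\tau(f(Y)-\mathsf Ef(Y))}\le e^{2\epsilon\tau^2}$ [15, Ch. 4–5]. Integration by parts and the Lipschitz bound on $\nabla U$ give
$$\mathsf EY=x-2\epsilon\,\mathsf E\nabla U(Y),\qquad \mathsf E\nabla U(Y)=\nabla U(x)+O(\epsilon|\nabla U(x)|+\sqrt\epsilon).\tag{9}$$

With $U=V$, one has $\nabla\log q=-\mathsf E\nabla V(Y)$ and $\nabla^2\log q=-\mathsf E\nabla^2V(Y)+\operatorname{Cov}\nabla V(Y)$. Therefore $U_\epsilon=V+\frac12\log q$ has uniformly bounded Hessian, and $\nabla U_\epsilon=\frac12\nabla V+O(\epsilon|x|+1)$. By Jensen's inequality, Cauchy–Schwarz and (8),
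$$ce^{-C\epsilon|x|^2}\sqrt\rho\le ce^{-U_\epsilon}\le G1\le C\sqrt q.\tag{10}$$
Thus the normalizing constant of $\pi_\epsilon$ is of order one, and $\pi_\epsilon\le C\rho$.

**Drift:** The kernel $T_\epsilon(x,\cdot)$ is the law of $Y$ for $U=U_\epsilon$. By (9) and A1, $\mathsf E|Y|^2\le(1-c\epsilon)|x|^2+C\epsilon$. Jensen's inequality and the exponential bound for $f(y)=\sqrt{1+|y|^2}$ give
$$T_\epsilon w^\tau\le e^{C\epsilon-c\epsilon|x|}w^\tau,\qquad\tau=1,2.\tag{11}$$
So $T_\epsilon w\le(1-\epsilon)w$ outside a fixed ball $B$. The kernel has a positive continuous density, so the chain is $w$-uniformly geometrically ergodic [16, Thm. 16.0.1]. This gives existence and uniqueness.

**Size:** Normalize $\int_{2B}\phi_\epsilon\,dx=0$ and put $\beta=\sup_B|\phi_\epsilon|$. Stopping the chain when it enters $B$ gives $|\phi_\epsilon|\le\beta+Cw$. Testing (5) against $\phi_\epsilon\pi_\epsilon$ then gives
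$$\iint_{2B\times2B}\bar g(x,y)(\phi_\epsilon(x)-\phi_\epsilon(y))^2\,dx\,dy\le C(\beta+1).$$
Divide each segment $[x,y]\subset2B$ into the same number $O(\epsilon^{-1/2})$ of equal steps, of length at most $\sqrt\epsilon$. Cauchy–Schwarz and a linear change of variables yield $\int_{2B}\phi_\epsilon^2\le\epsilon^{-C}(\beta+1)$.

For $x\in B$, the measure $T_\epsilon(x,\cdot)$ has density at most $C\epsilon^{-d/2}$ and mass at most $1/2$ outside $2B$. Thus (5) gives $\beta\le\epsilon^{-C}\sqrt{\beta+1}+\beta/2+C$, so $\beta\le\epsilon^{-C}$.

Finally, $\mathsf K_\epsilon(x)=(2\epsilon)^{-1}\operatorname{Cov}(Y,(\phi_\epsilon+\epsilon h)(Y))$. Its bound follows from Cauchy–Schwarz and (11). ∎

### D. Proof of Proposition 1

From now on $R=C_0\sqrt L$, with $C_0$ so large that $\int_{|x|>R}w^4\sqrt\rho\le N^{-2}$. By polar coordinates, for large $v$ and any measurable set $\Theta$ of directions,
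$$\mathsf P\big(X^1/|X^1|\in\Theta,\ v\le V(X^1)\le v+1\big)\asymp|\Theta|\,v^{d/2-1}e^{-v}.\tag{12}$$
The following hold w.h.p., by (12), Markov's inequality and Chernoff's bound, respectively.

- **(S1)** Every particle lies in $B_R$ and has $N\rho(X^i)\ge L^{1-d/2}/\log L$.
- **(S2)** $\sum_i1/(N\rho(X^i))\le L^d$. So for every $y$, at most $yL^d$ particles have $N\rho(X^i)\le y$.
- **(S3)** In a given deterministic grid, each cube with expected count at least $L^2$ has its count within a factor of two of that mean.

Call a particle *outlying* if $N\rho(X^i)<L^{d+3}$. Use (2) and (S3) with cubes of side $1/L$. Every particle that is not outlying shares its cube with another, and is joined to the cube at the origin by steps of length $O(1/L)$.

**Upper bound:** Fix $\eta\in(0,1)$ and put $t=(d-1+\eta)\log L/\gamma_N$. An outlying point $x$ satisfying (S1) has $V(x)=L+O(\log L)$. It lies within $o(1)$ of $\{V=L\}$, so $|\nabla V(x)|\ge\gamma_N-o(1)$.

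Consider the ball of radius $L^{-1/2}$ about $x-t\nabla V(x)/|\nabla V(x)|$. On it, $V\le V(x)-t\gamma_N+C<V(x)$. Its expected count is at least
$$cL^{-d/2}\cdot\frac{L^{1-d/2}}{\log L}\cdot L^{d-1+\eta}=\frac{cL^\eta}{\log L}.$$
The expected number of outlying particles is at most $L^C$, so w.h.p. none of their balls is empty. Each outlying particle then has a neighbor within $t+L^{-1/2}$ at which $V$ is smaller. Iterating leads to a particle that is not outlying. Hence $M\le t+L^{-1/2}$.

**Lower bound:** For $d\ge2$, put $t=(d-1-\eta)\log L/\gamma_N$. Let $\Theta$ be a cap of small fixed radius about the direction of a point attaining $\gamma_N$, and let
$$\Gamma=\{x:\ x/|x|\in\Theta,\ \ 1\le N\rho(x)/(L^{1-d/2}\log L)\le e\}.$$
After scaling by $\sqrt L$, the level sets of $V$ involved are uniformly Lipschitz radial graphs. Since $\nabla^2V$ is bounded, the cap can be chosen so that $t|\nabla V|\le(d-1-\eta/2)\log L$ on $\Gamma$.

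By (12), $\Gamma$ contains a particle w.h.p. Condition on the one of least index. The others then have densities at most $2\rho$, so the expected number within distance $t$ of it is at most
$$CL^{1-d/2}(\log L)\,t^d\,L^{d-1-\eta/2}\to0.$$
This particle is therefore isolated at distance $t$ w.h.p., and $M\ge t$. For $d=1$, take $\Theta=\{1\}$ and $t=L^{-1/2}(\log L)^{-2}$. The expected number is then $O(1/\log L)$. ∎

Call a nonempty set $S$ of outlying particles *charged* if, for every $\epsilon$, $h-\pi(h)$ has constant sign and modulus at least one on $S$.

**Lemma 3.** *Assume A3 and fix $\delta>0$. W.h.p. there is a charged set at distance at least $(1-\delta)M$ from the other particles.*

*Proof.* By Lemma 1(a) and the law of large numbers, w.h.p. $\sup_\epsilon|\pi(h)|\le C_1$.

Let $d\ge2$. Consider the directions $\theta$ with $|h(s\theta)|\ge C_1+1$ for all $s\ge s_0$. By A3, for large $s_0$ they fill at least half of any cap of the radius used above. Restrict $\Theta$ to these directions. The isolated particle is then a charged singleton, and it suffices to take $\eta$ small.

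Let $d=1$. Since $ML\to\infty$, the largest gap does not contain the origin, and all particles beyond it are outlying. They form a charged set, by A3 and the continuity of $h$. ∎

### E. Proof of Theorem 2, parts 1 and 2

The letter $Q$ denotes a quantity of the form (6) whose constant may increase from line to line. All statements hold w.h.p. On $B_R$, (8) and (10) give
$$w\le Q,\qquad c\rho\le q\le Q\rho,\qquad G1\ge\sqrt\rho/Q.$$

If $\epsilon<N^{-1/d}$, then $Q$ absorbs every fixed power of $N$. The gain bounds then follow from Lemma 1(a),(c), (4), (11) and Proposition 2. The bound on $\lambda$ follows from $(v_i-v_j)^2\le N^2e^{M^2/4\epsilon}\mathcal E(v)$, obtained along a tree path. So assume $\epsilon\ge N^{-1/d}$.

**Step 1: Normalization.** Let $q_N=\frac1N\sum_j\bar g(\cdot,X^j)$. Bernstein's inequality, applied conditionally on $X^i$, gives at every particle
$$|q_N-q|\le Q\big(\sqrt{q/N}+1/N\big)\le Q\sqrt{\rho/N},$$
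where the last step uses (S1). Hence $q_N\le Q\rho$ and $q_N\ge c\rho-Q/N$. The diagonal term gives $q_N\ge1/N$. Therefore, at every particle,
$$\rho/Q\le q_N\le Q\rho,\qquad s_i\le QN\rho(X^i),\qquad |q_N^{-1/2}-q^{-1/2}|\le QN^{-1/2}/\rho.\tag{13}$$

**Step 2: Sampling error for a fixed function.** Let $f$ be deterministic with $|f|\le Qw^2$. Put
$$G_Nf=\frac1N\sum_j\bar g(\cdot,X^j)f(X^j)\,q_N(X^j)^{-1/2},$$
so that $T^{(N)}_\epsilon f=G_Nf/G_N1$. By (13) and (S2), replacing $q_N$ by $q$ changes $G_Nf$ by at most $QN^{-1/2}$. Restricting the integral $Gf$ to $B_R$ changes it by at most $Q/N$.

The remaining difference is $\bar g*\mu$, where
$$\mu=\frac1N\sum_j\tilde f(X^j)\delta_{X^j}-\tilde f\rho,\qquad \tilde f=f1_{B_R}q^{-1/2},\qquad \|\tilde f\|_2\le Q.$$
By Fourier inversion, $\mathsf E\sup|\bar g*\mu|\le\int e^{-\epsilon|\zeta|^2}\mathsf E|\hat\mu(\zeta)|\,d\zeta\le QN^{-1/2}$. So $\sup|G_Nf-Gf|\le QN^{-1/2}$. Now use
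$$(T^{(N)}_\epsilon f-T_\epsilon f)\,G1=(G_Nf-Gf)-(G_N1-G1)\,T^{(N)}_\epsilon f$$
and $|T^{(N)}_\epsilon f|\le Q$ to obtain
$$|T^{(N)}_\epsilon f-T_\epsilon f|\le Q(N\rho)^{-1/2}\quad\text{on }B_R.\tag{14}$$
Outside $B_R$ the difference is at most $Qw^2$, by (11). So its $L^2(\rho)$ norm is at most $QN^{-1/2}$. By (S2), so is its root mean square over the particles.

Apply this to $r_\epsilon=\phi_\epsilon+\epsilon h$, to the coordinates, and to their products with $r_\epsilon$. The covariance form of (4) gives the same two bounds for $\nabla T^{(N)}_\epsilon r_\epsilon-\mathsf K_\epsilon$. It remains to bound
$$\mathsf K^{(N)}_\epsilon-\nabla T^{(N)}_\epsilon r_\epsilon=\nabla T^{(N)}_\epsilon u,\qquad u_i=\Phi_i-\phi_\epsilon(X^i).$$

Let $\xi_i=(T^{(N)}_\epsilon-T_\epsilon)\phi_\epsilon(X^i)$. By (3) and (5), $(I-\mathbf T)u$ differs from $\xi$ by a constant, so it equals $\xi-\pi(\xi)$. Lemma 1(a), (14) and (S2) give, in the Euclidean norm of $\mathbb R^N$,
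$$|\mathcal Lu|^2\le C\sum_in_i\xi_i^2\le Q.\tag{15}$$

**Step 3: A Poincaré inequality on the dense particles.** Let $a=\min(\sqrt\epsilon,1/L)$ and $\mathcal D=\{i:N\rho(X^i)a^d\ge L^3\}$. This set is nonempty. Call the other particles *sparse*; by (S2) there are at most $Q$ of them. Let $\bar v$ denote the average of $v$ over $\mathcal D$. The claim is that
$$\sum_{i\in\mathcal D}(v_i-\bar v)^2\le Q\,\mathcal E(v)\quad\text{for all }v.\tag{16}$$

Use cubes of side $a$, with counts $N_J$ and averages $v_J$. Let $J,J'$ be equal or touching cubes that meet $B_R$ and are covered by (S3). Then $N_J\asymp N_{J'}$, and (13) gives $k_{ij}\ge1/(QN_J)$ for $X^i\in J$, $X^j\in J'$. By Jensen's inequality,
$$N_J(v_J-v_{J'})^2\le\sum_{X^i\in J}(v_i-v_{J'})^2\le Q\,\mathcal E(v).$$
If $J$ contains a particle of $\mathcal D$, follow the segment from that particle to the cube $J_0$ at the origin. By (2), the cubes met are covered by (S3) and have counts at least $cN_J$. There are at most $Q$ of them, so $\sum_{X^i\in J}(v_i-v_{J_0})^2\le Q\mathcal E(v)$. Summing over at most $Q$ cubes $J$ proves (16).

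From a sparse particle $i$, follow a tree path until it first meets $\mathcal D$, at $j(i)$. This path has at most $Q$ edges. Each vertex is within $M\le1$ of a sparse particle, so $s_l\le Q$ along it, by (13). Hence
$$(v_i-v_{j(i)})^2\le Qe^{M^2/4\epsilon}\mathcal E(v).\tag{17}$$
Together, (16), (17) and $n_i\le C$ give the lower bound on $\lambda$.

**Step 4: The error in the potential.** Normalize $\bar u=0$ and let $\beta^2=\sum_{\mathcal D}u_i^2$. Solve $\mathcal Lv=u1_{\mathcal D}$ with $\bar v=0$. By (16), $|v1_{\mathcal D}|^2\le Q\mathcal E(v)\le Q\beta|v1_{\mathcal D}|$, so $|v1_{\mathcal D}|\le Q\beta$.

The vector $v$ is harmonic at the sparse particles. The maximum principle and the bound on their number give $|v|\le Q\beta$. By (15),
$$\beta^2=u\cdot\mathcal Lv=v\cdot\mathcal Lu\le Q\beta,\qquad\text{so}\quad\beta\le Q.$$

Write $u=u'+u''$, where $u'$ is the harmonic extension of $u$ from $\mathcal D$. As above, $|u'|\le Q$. The vector $u''$ vanishes on $\mathcal D$ and satisfies $\mathcal Lu''=\mathcal Lu$ elsewhere. Thus $\mathcal E(u'')\le Q\max_i|u_i''|$, and (17) gives $\max_i|u_i''|\le Qe^{M^2/4\epsilon}$. Hence $|u|\le Qe^{M^2/4\epsilon}$.

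**Step 5: The error in $L^2(\rho)$.** For every $j$,
$$\int p_j\,\rho\le Q/N.\tag{18}$$
Indeed, at points of $B_R$ where $G_N1\ge\frac12G1$,
$$p_j(x)\le \frac{Q\,\bar g(x,X^j)}{N\sqrt{\rho(x)\rho(X^j)}},\qquad\text{and}\qquad\int\bar g(\cdot,X^j)\sqrt\rho\le\sqrt{q(X^j)}\le Q\sqrt{\rho(X^j)}.$$
At the other points of $B_R$, Step 2 forces $\rho\le Q/N$. These points and the complement of $B_R$ have total mass at most $Q/N$. This proves (18).

By (4), $|\nabla T^{(N)}_\epsilon u|^2\le Q\sum_jp_ju_j^2$. So $\|\nabla T^{(N)}_\epsilon u\|_2^2\le Q|u|^2/N$, and part 1 follows.

Sparse particles have $|X^j|\ge c\sqrt L$. On a fixed ball $B$, comparison with a particle in $B_1$ gives $p_j\le\sqrt Ne^{-cL/\epsilon}$ for them. For small $\epsilon_0$, their contribution to $\sum_jp_ju_j^2$ is thus at most $Q/N$. Therefore
$$\|(\mathsf K^{(N)}_\epsilon-\mathsf K_\epsilon)1_B\|_2\le QN^{-1/2}\qquad(N^{-1/d}\le\epsilon\le\epsilon_0).\tag{19}$$

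**Step 6: The error at the particles.** One has $n_i\ge1/Q$. If $G_N1\ge\frac12G1$ at $X^i$, this follows from $n_i=(q_N^{-1/2}G_N1)(X^i)$. Otherwise $s_i\le Q$, and Lemma 1(a) applies. So (4) gives
$$|\nabla T^{(N)}_\epsilon u(X^i)|\le Q\sum_jk_{ij}|u_i-u_j|.$$

For $u'$, Cauchy–Schwarz gives $\sum_i(\sum_jk_{ij}|u_i'-u_j'|)^2\le C|u'|^2\le Q$. For $u''$, one of the sets $\{u''>t\}$ and $\{u''\le t\}$ contains only sparse particles, and $\mathcal Lu''$ sums to zero. So Lemma 1(b) and (15) give $\sum_jk_{ij}|u_i''-u_j''|\le Q$ for each $i$. Every nonzero term has a sparse endpoint, so the sum over all $i,j$ is also at most $Q$.

Hence $\sum_i|\nabla T^{(N)}_\epsilon u(X^i)|^2\le Q$, which proves the first bound of part 2. With (18), this gives $\|\tilde{\mathsf K}-T^{(N)}_\epsilon\mathsf K_\epsilon\|_2\le QN^{-1/2}$. Step 2, applied to the components of $\mathsf K_\epsilon$, completes the proof. ∎

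### F. Proof of Theorem 2, part 3

Work on the event where (S1), (S2) and the bounds on $M$ in Proposition 1 hold. Let $S$ be a charged set at distance $D\ge1/L$ from the other particles. Then $D\le M$. Let $\epsilon$ satisfy $D^2/4\epsilon\ge\delta L/2$. Uniformly over such $\epsilon$,
$$\epsilon L\to0,\qquad \log Q=o(D^2/\epsilon),\qquad Ne^{-1/4\epsilon}\le e^{-D^2/4\epsilon}.$$

Within unit distance of $S$, $N\rho\le e^{C\sqrt L}$. By (S2), at most $Q$ particles lie there. Hence $s_i\le Q$ and $n_i\ge1/Q$ on $S$, and
$$\mathcal E(1_S)\le\sum_{i\in S,\,j\notin S}g_{ij}\le Qe^{-D^2/4\epsilon}.$$
Since $\pi(S)\le L^C/N$, the test vector $1_S$ gives $\lambda\le Qe^{-D^2/4\epsilon}$.

Lemma 1(d) gives $\operatorname{osc}\Phi\ge e^{D^2/4\epsilon}/Q$, so Lemma 2 applies. It yields a ball of volume at least $1/Q$ on which $|\mathsf K_\epsilon^{(N)}|\ge e^{D^2/4\epsilon}/Q$. On this ball $|\mathsf K_\epsilon|\le Q$, which is negligible in comparison. Also $\rho\ge1/(QN)$ there, by (2) and (S1). Therefore
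$$\mathcal V\ge Q^{-1}N^{-1/2}e^{D^2/4\epsilon}.\tag{20}$$
By Lemma 3, $S$ can be chosen with $D^2\ge(1-\delta/2)M^2$. Both claims follow. ∎

### G. Proofs of Corollary 1 and Proposition 4

**Corollary 1:** By Proposition 1, $M^2/4\epsilon_N=(1+o(1))(\epsilon_N^*/\epsilon_N)L/2$. If $\kappa<\infty$, then $Q=N^{o(1)}$. If $\kappa=\infty$, then $L+\log Q=o(M^2/\epsilon_N)$. Apply part 1 of Theorem 2 and, when $\kappa>0$, part 3 with $\delta$ arbitrarily small. ∎

**Proposition 4, part 1:** As computed in [4], $T_\epsilon x=(1-\delta_\epsilon)x$ with $\delta_\epsilon=\epsilon(\sigma^2+4\epsilon)/(\sigma^4+3\epsilon\sigma^2+4\epsilon^2)$. Hence
$$\mathsf K_\epsilon=(\epsilon/\delta_\epsilon-\epsilon\delta_\epsilon)H=(\sigma^2-\epsilon+O(\epsilon^2))H,\qquad \mathsf K=\sigma^2H.$$
The statement for $\epsilon_N=(1+\delta)\epsilon_N^*$ follows from Corollary 1.

For the lower bound, take $\delta<1$ and pass to subsequences along which $\kappa$ exists. If $\kappa>1$, the error diverges. If $\kappa\le1$, then by (19) the error is at least
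$$(1-o(1))\,\epsilon_N|H|\Big(\int_B\rho\Big)^{1/2}-N^{-1/2+o(1)}$$
for every fixed ball $B$. Take $B$ large.

**Part 2:** Here $\log Q=O(\sqrt L)$. For $d=1$, use the charged set from the proof of Lemma 3, for which $D=M$. For $d\ge2$, let $S$ be the particle with the largest nearest-neighbor distance $D$, with ties broken by index. It is outlying w.h.p., and its direction is uniform by symmetry. So $|h|$ tends to infinity there in probability, and $S$ is charged w.h.p.

Fix a small $\eta>0$. If $\sqrt{2L}\,M/\sigma-b_N\le x-\eta$, then $M^2/4\epsilon\le L/2-c\eta L/\log L$, and part 1 of Theorem 2 gives $\mathcal V<1$. If $\sqrt{2L}\,D/\sigma-b_N\ge x+\eta$, then $D^2/4\epsilon\ge L/2+c\eta L/\log L$, and (20) gives $\mathcal V>1$. Both implications hold outside an event of vanishing probability. Apply (7) to $M$ and to $D$, and let $\eta\downarrow0$. ∎
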